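# Personalized Federated Averaging: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-FedAvg trains a shared initialization that each user then adapts by one gradient step. Fallah, Mokhtari and Ozdaglar bound its average squared gradient norm for nonconvex losses. We give a short, self-contained proof that follows a single scalar through each communication round. This scalar dominates the gradients at all intermediate averages, controls the drift of the users, and is itself controlled by the decrease of the objective. The assumptions, the stepsize range and the leading constant are unchanged.

The original statement needs one correction: its user-sampling term must be multiplied by the number of local updates. A one-dimensional example shows that the statement is false without this factor. Our theorem implies the original bound in every parameter regime where that bound is true, including full participation.

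## 1 Introduction

In federated learning, $n$ users with losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ train a model through a server while keeping their data private. The usual objective is

$$f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w):=\mathbb E_{z\sim p_i}[l_i(w;z)], \tag{1}$$

where $p_i$ is the data distribution of user $i$. When these distributions differ, a minimizer of $f$ may serve individual users badly. Fallah, Mokhtari and Ozdaglar [1] therefore score a model by its loss after local adaptation. Their main result, [1, Theorem 4.5], is a nonconvex convergence bound for the resulting algorithm, Per-FedAvg.

The proof in [1] follows the average of the local models one local step at a time. It introduces virtual trajectories for the inactive users, solves a recursion for the spread of these trajectories, and compares two different averaged sequences.

In this paper we replace that argument by three short inequalities for one scalar $S$. This scalar is the gradient norm at the start of a round plus a bound on the systematic error made during the round. After recalling the problem (Section 2) and the algorithm (Section 3), we state the result in Section 4. Its proof is Appendix C. The regularity estimates it uses are proved from scratch in Appendix B.

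The theorem of [1] cannot be proved exactly as printed, because it fails when users are sampled, the number $\tau$ of local updates is large, and the stepsize is small. We prove it with its $\mathcal O(1)$ equal to $324+4\kappa$, for an explicit ratio $\kappa\in[0,\tau]$. In Section 5 we show that no value below $10^{-6}\kappa$ is possible.

**Related Work.** FedAvg is due to McMahan et al. [2], and Model-Agnostic Meta-Learning (MAML) to Finn et al. [3]. Wang, Yuan, Ying and Yang [4] observed that the proof in [1] treats the average over the active users as independent of the active set. They gave a replacement analysis under user sampling, with $\mathcal O(\epsilon^{-2})$ rounds in our normalization. We know of no earlier counterexample to the statement itself. Ours is close in spirit to the quadratic example with which Qu et al. [5] show that user sampling limits the number of local steps in FedAvg.

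Treating a whole round as one inexact gradient step from the server model is a known idea, used by Karimireddy et al. [6] and Wang et al. [7]. So is bounding the drift in terms of itself [7]. We use both ideas. The closest result is that of Jhunjhunwala et al. [8, Theorem 1], for FedAvg with unbiased gradients, evaluated at the server iterates. Its noise, sampling and drift terms have the same orders as ours, including the factor $\tau$, so we claim no new rate. A recent analysis under weaker noise and heterogeneity conditions [9] uses virtual trajectories and a chain of seven lemmas.

A very short drift estimate is available if one bounds every stochastic gradient by a constant. Beikmohammadi et al. [10] do this for a reinforcement learning version of Per-FedAvg with full participation. That constant then replaces the heterogeneity in the result, so this route does not give the theorem of [1].

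Our simplification is to prove descent in terms of $S$ instead of the gradient norm. The drift inequality then never has to be solved, and the intermediate averages are covered at once. The bias is handled together with the drift, and sampling variance is computed only at the server model.

## 2 The Personalized Objective

Fix an adaptation stepsize $\alpha>0$. Following [1, 3], the problem is to minimize

$$F(w):=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w):=f_i\big(w-\alpha\nabla f_i(w)\big). \tag{2}$$

We write $F^*:=\inf F$. By the chain rule,

$$\nabla F_i(w)=\big(I-\alpha\nabla^2f_i(w)\big)\nabla f_i\big(w-\alpha\nabla f_i(w)\big). \tag{3}$$

## 3 The Per-FedAvg Algorithm

For a batch $\mathcal D$ of independent samples from $p_i$, let $\tilde\nabla f_i(w,\mathcal D)$ and $\tilde\nabla^2f_i(w,\mathcal D)$ be the batch averages of $\nabla l_i(w;z)$ and $\nabla^2l_i(w;z)$. User $i$ estimates (3) by

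$$\tilde\nabla F_i(w):=\big(I-\alpha\tilde\nabla^2f_i(w,\mathcal D'')\big)\,\tilde\nabla f_i\big(w-\alpha\tilde\nabla f_i(w,\mathcal D),\mathcal D'\big), \tag{4}$$

where $\mathcal D,\mathcal D',\mathcal D''$ are independent batches of sizes $D,D',D''$.

In round $k=0,\dots,K-1$, the server draws a uniformly random set $\mathcal A_k$ of $m=rn$ users, independently of the past. Each $i\in\mathcal A_k$ starts from the server model and takes $\tau$ steps of size $\beta$, with fresh batches at every step:

$$w^i_{k+1,0}=w_k,\qquad w^i_{k+1,t+1}=w^i_{k+1,t}-\beta\,\tilde\nabla F_i(w^i_{k+1,t})\quad(0\le t<\tau).$$

The intermediate averages and the next server model are

$$\bar w_{k+1,t}:=\frac1m\sum_{i\in\mathcal A_k}w^i_{k+1,t},\qquad w_{k+1}:=\bar w_{k+1,\tau}.$$

User sampling enters the bounds through

$$q:=\frac{1-r}{r(n-1)}=\frac{n-m}{m(n-1)}\in[0,1],$$

with $q:=0$ if $n=1$.

## 4 Theoretical Results

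Vectors carry the Euclidean norm and matrices the operator norm. The notion of stationarity and the assumptions are those of [1]. Each assumption is imposed for all users $i$ and all points $w$.

**Definition 4.1.** A random point $w$ is an *$\epsilon$-first-order stationary point* if $\mathbb E\|\nabla F(w)\|^2\le\epsilon$.

**Assumption 1.** $\inf f_i>-\infty$.

**Assumption 2.** $f_i\in C^2$, $\|\nabla f_i(w)\|\le B$, and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 4.** For $z\sim p_i$, the estimates $\nabla l_i(w;z)$ and $\nabla^2l_i(w;z)$ are unbiased, and

$$\mathbb E\|\nabla l_i(w;z)-\nabla f_i(w)\|^2\le\sigma_G^2,\qquad \mathbb E\|\nabla^2l_i(w;z)-\nabla^2f_i(w)\|^2\le\sigma_H^2.$$

**Assumption 5.**

$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma_G^2,\qquad\frac1n\sum_{i=1}^n\|\nabla^2f_i(w)-\nabla^2f(w)\|^2\le\gamma_H^2.$$

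The last assumption only names two constants, since Assumption 2 implies it with $\gamma_G=2B$ and $\gamma_H=2L$.

### 4.1 On the Regularity of the Meta-Functions

Put $s^2:=\sigma_G^2\,(1/D'+\alpha^2L^2/D)$ and

$$L_F:=4L+\alpha\rho B,\qquad b:=\frac{2\alpha L\sigma_G}{\sqrt D},$$

$$\sigma_F^2:=12s^2+\frac{3\alpha^2\sigma_H^2}{D''}(B^2+s^2),\qquad\gamma_F^2:=3\alpha^2B^2\gamma_H^2+192\gamma_G^2.$$

These are the constants of [1], with $\sigma_F^2$ multiplied out. The following statements are Lemmas 4.2–4.4 of that paper. Appendix B derives all three from one identity.

**Lemma 4.2.** *Let Assumptions 2–5 hold and let $0<\alpha\le1/L$. Then, for all $i$ and $w$:*

*(a) $\nabla F_i$, and hence $\nabla F$, is $L_F$-Lipschitz;*

*(b) $\|\mathbb E\tilde\nabla F_i(w)-\nabla F_i(w)\|\le b$ and $\mathbb E\|\tilde\nabla F_i(w)-\nabla F_i(w)\|^2\le\sigma_F^2$;*

*(c) $\frac1n\sum_{i=1}^n\|\nabla F_i(w)-\nabla F(w)\|^2\le\gamma_F^2$.*

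### 4.2 Convergence Analysis

Our main result bounds each local index $t$ separately.

**Theorem 4.3.** *Let Assumptions 1–5 hold, and let $0<\alpha\le1/L$ and $0<\beta\le1/(10\tau L_F)$. Set*

$$R:=b+\beta L_F\big(\sqrt{\tau-1}\,\sigma_F+(\tau-1)\gamma_F\big).$$

*Then, for every $t\in\{0,\dots,\tau-1\}$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\bar w_{k+1,t})\|^2\le\frac{4(F(w_0)-F^*)}{\beta\tau K}+4\beta L_F\Big(\frac{\sigma_F^2}{m}+\tau q\gamma_F^2\Big)+27R^2. \tag{5}$$

For comparison, write $\lambda:=\beta L_F$ and

$$\mathcal E:=\lambda\big(1+\lambda\tau(\tau-1)\big)\sigma_F^2+\lambda\big(q+\lambda\tau(\tau-1)\big)\gamma_F^2+\frac{\alpha^2L^2\sigma_G^2}{D}.$$

Under the same hypotheses, Theorem 4.5 of [1] asserts that

$$\frac1{\tau K}\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|\nabla F(\bar w_{k+1,t})\|^2\le\frac{4(F(w_0)-F^*)}{\beta\tau K}+C\,\mathcal E \tag{6}$$

with $C=\mathcal O(1)$. Whether this is true is decided by the ratio

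$$\kappa:=\frac{\tau q}{q+\lambda\tau(\tau-1)},\qquad\text{with }\kappa:=0\text{ if }q=0.$$

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, inequality (6) holds with $C=324+4\kappa$. If $q$ is replaced by $\tau q$ in $\mathcal E$, it holds with $C=324$.*

Three special cases show the reach of this statement.

- With full participation, $\kappa=0$.
- With a bounded number of local updates, $\kappa\le\tau$ is bounded.
- For $\tau\ge2$ we have $\kappa\le2q/(\beta\tau L_F)$. In particular $\kappa\le20$ at the largest permitted stepsize, for every $r$ and $\tau$.

In each case the bound of [1] holds as printed. Section 5 shows that it fails whenever $\kappa$ is unbounded.

Next we choose the parameters for a target accuracy.

**Corollary 4.5.** *Let Assumptions 1–5 hold, let $0<\alpha\le 1/L$, and let $\epsilon>0$ satisfy $\epsilon+\sqrt\epsilon\le1/(10L_F)$. Take*

$$\beta=\epsilon,\qquad\tau=\Big\lceil\frac1{\sqrt\epsilon+q}\Big\rceil,\qquad K=\Big\lceil\frac1{\tau\epsilon^2}\Big\rceil\le1+\epsilon^{-3/2}+q\,\epsilon^{-2}.$$

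*Then $w_k$, with $k$ uniform in $\{0,\dots,K-1\}$, is an $\mathcal O(\epsilon+\alpha^2L^2\sigma_G^2/D)$-first-order stationary point. The hidden constant depends only on $F(w_0)-F^*$, $L_F$, $\sigma_F$ and $\gamma_F$.*

When $q=\mathcal O(\sqrt\epsilon)$, this is the $\mathcal O(\epsilon^{-3/2})$ round complexity of [1, Corollary 4.6]. For fixed $q>0$ it agrees with [4].

**Remark 4.6.** The proof of Theorem 4.3 uses the estimator (4) only through Lemma 4.2(b). It therefore applies to any estimator computed from fresh samples with bounded bias and mean squared error, with those bounds in place of $b$ and $\sigma_F^2$.

## 5 A Lower-Bound Example

The server keeps one sample of users for $\tau$ consecutive steps, so the sampling error acts with stepsize $\beta\tau$. The next result shows that this effect is present even with exact gradients.

**Proposition 5.1.** *For every $n\ge2$ there is an instance of Assumptions 1–5 with*

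$$d=1,\quad \alpha=\tfrac12,\quad L=1,\quad\sigma_G=\sigma_H=0,\quad L_F=\tfrac{21}4,\quad\gamma_F^2<197,\quad F(w_0)=F^*$$

*such that, for all $m$, $\tau$, $0<\beta\le1/(10\tau L_F)$ and $K\ge10/(\beta\tau)$,*

$$\frac1{\tau K}\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|\nabla F(\bar w_{k+1,t})\|^2\ge\frac{q\beta\tau}{960}. \tag{7}$$

*On this instance, (6) requires $C\ge10^{-6}\kappa$.*

Combined with Corollary 4.4, this determines the range of the original theorem. On a family of parameters $(n,r,\tau,\lambda)$, inequality (6) holds with one constant for all instances and all $K$ if and only if $\kappa$ is bounded on that family.

For a concrete failure, take $n=2$ and $m=1$, so that $q=1$. Use the parameters of [1, Corollary 4.6], namely $\beta=\epsilon$, $\tau=\epsilon^{-1/2}$ and $K=\epsilon^{-3/2}$, with $\epsilon^{-1/2}$ a large integer. With a fixed $C$, the right side of (6) is $\mathcal O(\epsilon)$, while its left side is at least $\sqrt\epsilon/960$.

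## 6 Conclusion

We proved the convergence of Per-FedAvg for nonconvex losses from one algebraic identity for the meta-gradient and three inequalities for one scalar per round. The result contains the theorem of [1] wherever that theorem is valid. Elsewhere the sampling term needs an extra factor $\tau$, and we showed that this factor cannot be removed.

## References

[1] A. Fallah, A. Mokhtari, and A. Ozdaglar, "Personalized federated learning: A meta-learning approach," arXiv:2002.07948, 2020.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," in *ICML*, 2017.

[4] B. Wang, Z. Yuan, Y. Ying, and T. Yang, "Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning," *Journal of Machine Learning Research*, vol. 24, 2023. arXiv:2106.04911.

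[5] Z. Qu, K. Lin, Z. Li, J. Zhou, and Z. Zhou, "A unified linear speedup analysis of federated averaging and Nesterov FedAvg," arXiv:2007.05690.

[6] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *ICML*, 2020.

[7] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *NeurIPS*, 2020.

[8] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," in *UAI*, 2022. arXiv:2207.14130.

[9] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under a general variance condition," arXiv:2611.14239, 2026.

[10] A. Beikmohammadi, S. Khirirat, and S. Magnússon, "Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients," arXiv:2609.22833, 2026.

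# Appendix

## A Preliminary Notes

For a random vector $X$, write $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$. This is a Hilbert space norm, so it obeys the triangle inequality and its squares add over orthogonal summands. The constant closest to $X$ in this norm is $\mathbb EX$.

If $\nabla F$ is $L_F$-Lipschitz, integration along a segment gives

$$F(u)\le F(w)+\langle\nabla F(w),u-w\rangle+\tfrac{L_F}2\|u-w\|^2. \tag{8}$$

Finally, let $a_1,\dots,a_n$ be fixed vectors with sum zero, and let $\nu:=\frac1n\sum_i\|a_i\|^2$. Their average over a uniformly random set $\mathcal A$ of size $m$ has mean zero. Since $\sum_{i\ne j}\langle a_i,a_j\rangle=-n\nu$,

$$\mathbb E\Big\|\frac1m\sum_{i\in\mathcal A}a_i\Big\|^2=\frac1{m^2}\Big(m\nu-\frac{m(m-1)}{n-1}\,\nu\Big)=q\nu. \tag{9}$$

For $n=1$, the first and last expressions are both zero.

## B Proof of Lemma 4.2

Put $H:=\nabla^2f_i(w)$ and $v:=\nabla f_i(w-\alpha\nabla f_i(w))$. Then $\nabla F_i(w)=(I-\alpha H)v$ and $\|I-\alpha H\|\le2$. For any matrix $H'$ and vector $v'$,

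$$\nabla F_i(w)-(I-\alpha H')v'=(I-\alpha H)(v-v')-\alpha(H-H')v'. \tag{10}$$

If $\|v'\|\le B$, the norm of (10) is at most

$$2\|v-v'\|+\alpha B\|H-H'\|. \tag{11}$$

Each part of the lemma comes from one choice of $(H',v')$.

**(a)** Let $H',v'$ be the values of $H,v$ at another point $u$. Then $\|v-v'\|\le L(1+\alpha L)\|w-u\|\le 2L\|w-u\|$ and $\|H-H'\|\le\rho\|w-u\|$. So (11) is at most $L_F\|w-u\|$.

**(b)** Let $y=w-\alpha\tilde\nabla f_i(w,\mathcal D)$, $v'=\tilde\nabla f_i(y,\mathcal D')$ and $H'=\tilde\nabla^2f_i(w,\mathcal D'')$. Then (10) equals $\nabla F_i(w)-\tilde\nabla F_i(w)$.

Assumptions 2 and 4 give $\|\nabla f_i(y)-v\|_{\rm rms}\le\alpha L\sigma_G/\sqrt D$. Given $\mathcal D$, the vector $v'-\nabla f_i(y)$ is centered and has second moment at most $\sigma_G^2/D'$. Hence

$$\|\mathbb Ev'-v\|\le b/2,\qquad\mathbb E\|v'-v\|^2\le s^2,\qquad\mathbb E\|v'\|^2\le B^2+s^2.$$

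Given $\mathcal D$ and $\mathcal D'$, the first term on the right of (10) is fixed. The second is an average of $D''$ independent centered vectors, each with second moment at most $\alpha^2\sigma_H^2\|v'\|^2$. So the mean of (10) has norm at most $b$, and its second moment is at most

$$4s^2+\frac{\alpha^2\sigma_H^2}{D''}(B^2+s^2)\le\sigma_F^2.$$

**(c)** Let $y=w-\alpha\nabla f(w)$, $v'=\nabla f(y)$ and $H'=\nabla^2f(w)$, none of which depends on $i$. Then

$$\|v-v'\|\le\alpha L\|\nabla f_i(w)-\nabla f(w)\|+\|\nabla f_i(y)-\nabla f(y)\|.$$

For uniformly random $i$, Assumption 5 bounds the root mean square of (11) by $4\gamma_G+\alpha B\gamma_H$. The variance of $\nabla F_i(w)$ is at most its mean squared distance from the constant $(I-\alpha H')v'$. It is therefore at most $32\gamma_G^2+2\alpha^2B^2\gamma_H^2\le\gamma_F^2$. ∎

## C Proof of Theorem 4.3

Since $\|\nabla F_i\|\le2B$, Lemma 4.2(b) makes every expectation below finite. Fix a round $k$ and condition on the earlier rounds. Abbreviate

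$$w=w_k,\qquad G=\nabla F(w),\qquad\mathcal A=\mathcal A_k,\qquad x^i_t=w^i_{k+1,t},\qquad h=\beta\tau,$$

so that $L_Fh\le1/10$. For $i\in\mathcal A$ and $0\le t<\tau$, write

$$\tilde\nabla F_i(x^i_t)=\nabla F_i(w)+\xi^i_t+e^i_t, \tag{12}$$

where $\xi^i_t$ is the left side minus its mean over the fresh batches. Given $\mathcal A$, the $\xi^i_t$ are martingale differences when ordered by $t$ and then by $i$. They are therefore centered and pairwise orthogonal. By Lemma 4.2(a, b), their second moments given $\mathcal A$ are at most $\sigma_F^2$, and

$$\|e^i_t\|\le b+L_F\|x^i_t-w\|.$$

Let $J$ be a uniformly random member of $\mathcal A$, drawn independently of the batches. Then $J$ is uniform on $\{1,\dots,n\}$. By Jensen's inequality, any random vectors $X^i$ satisfy

$$\Big\|\frac1m\sum_{i\in\mathcal A}X^i\Big\|_{\rm rms}\le\|X^J\|_{\rm rms}. \tag{13}$$

Define

$$\delta:=b+L_F\max_{0\le t<\tau}\|x^J_t-w\|_{\rm rms},\qquad S:=\|G\|+\delta,$$

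and note that $\|e^J_t\|_{\rm rms}\le\delta$ for all $t<\tau$.

**$S$ bounds the gradients.** By Lemma 4.2(a) and (13), for $t<\tau$,

$$\|\nabla F(\bar w_{k+1,t})\|_{\rm rms}\le\|G\|+L_F\|x^J_t-w\|_{\rm rms}\le S. \tag{14}$$

**$S$ bounds the drift.** Lemma 4.2(c) gives $\|\nabla F_J(w)\|_{\rm rms}\le\|G\|+\gamma_F$. Summing (12) over the first $t$ steps of user $J$ therefore gives $\|x^J_t-w\|_{\rm rms}\le\beta t(S+\gamma_F)+\beta\sqrt t\,\sigma_F$. Hence

$$\delta\le R+S/10. \tag{15}$$

**The descent bounds $S$.** Averaging (12) over $i$ and $t$ gives $w_{k+1}=w-h(G+e+\xi)$, where

$$e:=\frac1{m\tau}\sum_{i,t}e^i_t,\qquad\xi:=\frac1m\sum_{i\in\mathcal A}\big(\nabla F_i(w)-G\big)+\frac1{m\tau}\sum_{i,t}\xi^i_t.$$

By (13), $\|e\|_{\rm rms}\le\delta$. The first part of $\xi$ depends only on $\mathcal A$, and the second is centered given $\mathcal A$. So (9) and orthogonality give

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le V:=q\gamma_F^2+\frac{\sigma_F^2}{m\tau}.$$

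Consequently $\mathbb E\|G+e+\xi\|^2\le2(S^2+V)$ and

$$\mathbb E\langle G,G+e+\xi\rangle\ge\|G\|(\|G\|-\delta)=(S-\delta)(S-2\delta)\ge S^2-3S\delta.$$

Now apply (8), then (15) and $L_Fh\le1/10$, and then $3SR\le\frac13S^2+\frac{27}4R^2$:

$$\begin{aligned}
\frac{F(w)-\mathbb EF(w_{k+1})}h&\ge S^2-3S\delta-L_Fh(S^2+V)\\
&\ge\tfrac35S^2-3SR-L_FhV\\
&\ge\tfrac14S^2-\tfrac{27}4R^2-L_FhV.
\end{aligned} \tag{16}$$

Combine (14) with (16) and remove the conditioning:

$$\mathbb E\|\nabla F(\bar w_{k+1,t})\|^2\le\frac4h\,\mathbb E\big[F(w_k)-F(w_{k+1})\big]+4L_FhV+27R^2.$$

Averaging over $k$ and using $F(w_K)\ge F^*$ gives (5). ∎

## D Proofs of Corollaries 4.4 and 4.5

For Corollary 4.4, average (5) over $t$. By the Cauchy–Schwarz inequality,

$$\frac{4\lambda\sigma_F^2}m+27R^2\le4\lambda\sigma_F^2+81\lambda^2\tau(\tau-1)(\sigma_F^2+\gamma_F^2)+324\,\frac{\alpha^2L^2\sigma_G^2}D.$$

This is at most $324$ times the sum of the terms of $\mathcal E$ that do not contain $q$. The remaining error in (5) is $4\lambda\tau q\gamma_F^2$, which is at most $4\kappa\mathcal E$. Both claims follow. ∎

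For Corollary 4.5, the chosen parameters satisfy

$$\beta\tau\le\sqrt\epsilon+\epsilon,\qquad\beta\tau K\ge1/\epsilon,\qquad\tau q\le2,\qquad\beta^2(\tau-1)\le\beta^2(\tau-1)^2\le\epsilon.$$

The first inequality shows that Theorem 4.3 applies. Substitute the others into (5) with $t=0$, where $\bar w_{k+1,0}=w_k$. ∎

## E Proof of Proposition 5.1

**The instance.** Define $\phi$ by $\phi(0)=\phi'(0)=0$ and

$$\phi''(x)=\min\{1,\max\{0,3-|x|\}\}.$$

Then $\phi\ge0$, $\phi(x)=x^2/2$ on $[-2,2]$, $|\phi'|\le5/2$, and both $\phi'$ and $\phi''$ are $1$-Lipschitz.

Set $c_i=1$ for $\lfloor n/2\rfloor$ users, $c_i=-1$ for another $\lfloor n/2\rfloor$, and $c_i=0$ for the remaining user if $n$ is odd. Thus $\sum_ic_i=0$ and $\nu:=\frac1n\sum_ic_i^2\ge2/3$. Let $f_i(w)=\phi(w-c_i)$, with noiseless derivatives, and take $\alpha=1/2$ and $w_0=0$.

Assumptions 1–4 hold with $L=\rho=1$, $B=5/2$ and $\sigma_G=\sigma_H=0$. Assumption 5 holds with $\gamma_G=\gamma_H=1$, because $f_i'(w)$ and $f_i''(w)$ are within $1$ of $\phi'(w)$ and $\phi''(w)$ respectively. Therefore $L_F=21/4$, $\sigma_F=0$ and $\gamma_F^2=192+75/16<197$.

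By (3) and $|\phi'(x)|\le|x|$, the derivative $F_i'(w)$ has the sign of $w-c_i$ for every $w$. On $[-1,1]$,

$$F_i'(w)=(w-c_i)/4,\qquad F'(w)=w/4.$$

So $F'(w)$ has the sign of $w$ everywhere, and $F(w_0)=F^*$.

**The iterates.** Put $a:=1-\beta/4$ and $\theta:=a^\tau$. On $[-1,1]$, a local step is $x\mapsto ax+(1-a)c_i$, so all iterates stay in this interval. Hence

$$\bar w_{k+1,t}=a^tw_k+(1-a^t)\bar c_k,\qquad\bar c_k:=\frac1m\sum_{i\in\mathcal A_k}c_i.$$

The variable $\bar c_k$ is independent of $w_k$. By (9), it has mean zero and variance $q\nu$. With $u_k:=\mathbb Ew_k^2$, it follows that

$$\mathbb E\bar w_{k+1,t}^2\ge\theta^2u_k,\qquad u_{k+1}=\theta^2u_k+(1-\theta)^2q\nu.$$

Since $u_0=0$,

$$u_k=q\nu\,\frac{1-\theta}{1+\theta}\,(1-\theta^{2k}).$$

We have $\beta\tau\le1$. Bernoulli's inequality gives $\theta^2\ge1-\beta\tau/2\ge1/2$. It also gives $\theta\le(1+\beta\tau/4)^{-1}$, so $1-\theta\ge\beta\tau/5$. For $K\ge10/(\beta\tau)$, we then have

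$$\frac1K\sum_{k=0}^{K-1}\theta^{2k}\le\frac1{K(1-\theta)}\le\frac12.$$

The left side of (7) is therefore at least

$$\frac{\theta^2}{16}\cdot\frac1K\sum_{k=0}^{K-1}u_k\ge\frac1{32}\cdot\frac{2q}3\cdot\frac{\beta\tau}{10}\cdot\frac12=\frac{q\beta\tau}{960}.$$

On this instance the right side of (6) equals $C\beta L_F\gamma_F^2\big(q+\lambda\tau(\tau-1)\big)$. Since $960\,L_F\gamma_F^2<10^6$, inequality (6) forces $C\ge10^{-6}\kappa$. ∎
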